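# An Achievable Rate Region for the $K$-User Classical Quantum Broadcast Channel via Codes over Finite Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of independent messages over a $K$-user classical-quantum broadcast channel ($K$-CQBC) with a finite input set and finite-dimensional outputs. Using random parity checks over finite commutative rings, we derive a single-letter inner bound with one rate inequality for each nonempty set of receivers. For $K=3$ it contains the coset code inner bound of Gouiaa and Padakandla. For every $K\ge3$ it is the capacity region of a class of channels with $K-1$ erasure links and one stronger receiver affected by the sum of their inputs. Two three-user examples show that the enlargement is strict. In the first, which is non-commutative, the new bound contains a point outside every finite-letter extension of the coset code bound. In the second, a family indexed by $m$, we give one receiver $m$ bits per use while the other two operate at their capacities. The single-letter coset code bound then gives it at most $8$ bits. Both separations hold for all auxiliary alphabets and all finite fields.

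## I. Introduction

Since the work of Körner and Marton [3], it has been known that algebraic closure can increase rates in a network. A receiver that needs the sum of two codewords benefits if the sum lies in a small codebook. Broadcast strategies built on this idea use coset codes over finite fields, combined with unstructured codes. Since their fields and auxiliary variables are arbitrary, one might expect them to imitate any finite additive structure. We prove that they do not, and we give a larger inner bound.

In a $K$-CQBC, one transmitter (Tx) sends independent classical messages to $K$ receivers (Rxs) with quantum outputs. Savov and Wilde [4] extended Marton's inner bound [2] to two such receivers. For three, Gouiaa and Padakandla [1, Thm. 4], building on the classical work [5], obtained a region $\alpha_{US}$ from seven unstructured codebooks and six coset codebooks. To our knowledge it is the largest single-letter inner bound known for a general $3$-CQBC.

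We derive an inner bound $\alpha_M$ for any number of receivers (Thm. 2). Let $\alpha_F$ be the part of it that uses only fields, though with any number of fields and linear combinations. For $K=3$ we prove (Thms. 2 and 3)

$$\alpha_{US}\subseteq\alpha_F\subseteq\alpha_M\subseteq\mathscr C,$$

where $\mathscr C$ is the capacity region. For the *sum channels* of Def. 3, built on a finite Abelian group $G$, we prove $\alpha_M=\mathscr C$ (Thm. 4). For three-user sum channels that satisfy the defining condition strictly, fields suffice exactly when $G$ has squarefree exponent. Otherwise every finite-letter extension of $\alpha_F$ misses a corner of $\mathscr C$. On an explicit family, the single-letter loss at that corner is unbounded, both as a difference and as a ratio (Thm. 5).

There are three difficulties. The first is that listing codebooks and rate splits becomes unwieldy as receivers are added. We instead treat all parity checks as one time-sharing variable and apply Marton's binning conditionally on it.

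The second is to evaluate the resulting multi-letter entropies. The error patterns are indexed by submodules, and their quantum tests need not commute. We obtain an exact formula (Thm. 1) by combining Sen's tilting [14] with Möbius inversion on the lattice of submodules. As in Wilde's treatment of multiple access channels [15], the tilting labels are deterministic.

The third is that a converse for $\alpha_F$ must cover unbounded alphabets, all fields and a convex closure. We derive affine rate inequalities from entropic sumset estimates [18], [19].

Several other ideas come from earlier work. Building broadcast codes from hashes of IID sources is due to Muramatsu and Miyake [13] and Yassaee, Aref and Gohari [12]. Bounds indexed by subgroups or subspaces appear in [8]–[11]. The closest precursor is Padakandla, Sahebi and Pradhan [7], who used group codes, including codes over $\mathbb Z_4$, on a classical three-user interference channel. The arXiv version of [7] states without proof that these outperform codes over fields in its example. Bernard and Padakandla [6] separate coset codes from a subclass of unstructured strategies on a channel where interference selects a qubit basis. Our Ex. 1 is of that type. Entropic sumset inequalities are used for converses in distributed computation in [20].

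For two classical receivers, Huang, Liu and Liu [16] recently showed that two-letter Marton coding can outperform one-letter coding. Salek and Smith [17] characterized that capacity region using stationary auxiliaries of unbounded size. Our gain has a different origin. In our examples Marton's bound is tight for every pair of receivers, and one explicit single-letter test channel achieves the whole capacity region. We do not claim that $\alpha_M=\mathscr C$ for all channels.

**Organization:** Sec. II gives the definitions and a binning proposition. Sec. III presents the examples and outlines the strategy. Step I (Sec. IV) computes the entropy left by the parity checks. Step II (Sec. V-A) proves the inner bound and compares it with $\alpha_{US}$. Step III (Sec. V-B) proves the capacity theorem and the separations.

## II. Preliminaries and Problem Statement

### A. Notation and Problem Statement

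Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base $2$. For $\mathcal J\subseteq[K]=\{1,\dots,K\}$, write $R_{\mathcal J}=\sum_{j\in\mathcal J}R_j$ and $D_{\mathcal J}=(D_j:j\in\mathcal J)$.

For a random vector $U\in G^n$ and a classical variable $M$, let
$$H_\varepsilon(U|M)=H(U_E|E,M),$$
where the independent random set $E\subseteq[n]$ contains each index independently with probability $\varepsilon$. For $0\le\varepsilon\le\gamma\le1$,

$$H_\gamma(U|M)-H_\varepsilon(U|M)\ge(\gamma-\varepsilon)^nH(U|M),\tag{1}$$

$$n\varepsilon\log|G|-H_\varepsilon(U|M)\ge\varepsilon^n\big(n\log|G|-H(U|M)\big).\tag{2}$$

For (1), couple the two sets so that they are nested, and keep only the event that one is empty and the other is $[n]$. For (2), keep only the event $E=[n]$. All discarded terms are nonnegative.

A $K$-CQBC consists of states $(\rho_x:x\in\mathcal X)$ on $\mathcal H_{Y_1}\otimes\dots\otimes\mathcal H_{Y_K}$ and a cost function $\kappa:\mathcal X\to[0,\infty)$.

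**Definition 1.** A code of length $n$ consists of an encoder, which maps $K$ independent uniform messages into $\mathcal X^n$, and a decoding POVM on each $\mathcal H_{Y_j}^{\otimes n}$. The vector $(R_1,\dots,R_K,\tau)$ is *achievable* if there are codes whose rates tend to $R_1,\dots,R_K$, whose average error probability tends to zero, and whose average cost per symbol is asymptotically at most $\tau$. The capacity region $\mathscr C$ is the set of achievable vectors.

The set $\mathscr C$ is closed and convex. We omit $\tau$ when there is no cost. For an inner bound $\alpha$, the *$\ell$-letter extension* $\alpha^{(\ell)}$ is obtained by applying $\alpha$ to $\ell$ uses of the channel and dividing by $\ell$.

**Definition 2.** A *check* on a random variable $Z\in\mathcal Z$ consists of a finite commutative ring $\mathsf A$ with identity, a finite $\mathsf A$-module $\mathsf M$, an arbitrary map $\varphi:\mathcal Z\to\mathsf M$, and a number $\lambda\ge0$. Its *syndrome* at length $n$ is
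$$\mathsf H\,(\varphi(Z_1),\dots,\varphi(Z_n))^{\mathsf T},$$
where $\mathsf H$ is a uniformly random $\lceil n\lambda\rceil\times n$ matrix over $\mathsf A$. For a finite list of checks the matrices are independent, and $F_n$ denotes all the matrices and syndromes together.

Given checks $(\mathsf A_l,\mathsf M_l,\varphi_l,\lambda_l)$, let $N=(N_l)$ range over tuples of submodules $N_l\subseteq\mathsf M_l$, and put
$$Z_N=(\varphi_l(Z)+N_l)_l,\qquad r(N)=\sum_l\lambda_l\log|\mathsf M_l/N_l|.$$
For a function $A$ of $Z$ and a quantum system $B$, define

$$\mu(A|B)=\min_N\big[H(A,Z_N|B)-r(N)\big],\qquad h(A|B)=\mu(A|B)-\mu(\emptyset|B).\tag{3}$$

Here $\emptyset$ denotes a constant variable. We omit $B$ when it is trivial.

### B. Marton's Binning for $K$ Receivers

The next proposition is the usual binning bound with time sharing. We include a proof by the method of [12].

**Proposition 1.** Let $(F,D_1,\dots,D_K,X)$ be finite random variables with $\mathbb E\kappa(X)\le\tau$, and let $Y_1,\dots,Y_K$ be the outputs for input $X$. Nonnegative rates are achievable at cost $\tau$ if
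$$R_{\mathcal J}<H(D_{\mathcal J}|F)-\sum_{j\in\mathcal J}H(D_j|F,Y_j)\qquad\text{for all nonempty }\mathcal J\subseteq[K].$$

*Proof.* **Code structure:** Put $\tilde R_j=H(D_j|F,Y_j)+\delta$, with $\delta>0$ so small that $R_{\mathcal J}+\tilde R_{\mathcal J}<H(D_{\mathcal J}|F)$ for all nonempty $\mathcal J$. Take $n$ IID copies of the variables. Give every sequence $d_j^n$ independent uniform labels $M_j$ and $\Phi_j$, of rates $R_j$ and $\tilde R_j$. Two known facts hold in expectation over the labelling.

- By [12, Thm. 1], the preceding inequalities imply that the law of $(F^n,M_{[K]},\Phi_{[K]})$ approaches, in total variation, the product of the law of $F^n$ and the uniform law.
- By [21], [22], since $\tilde R_j>H(D_j|F,Y_j)$, a measurement of $Y_j^n$ chosen according to $(F^n,\Phi_j)$ recovers $D_j^n$ with vanishing error.

Fix labellings with both properties.

**Encoding rule:** Given $(F^n,\Phi_{[K]})$ and the messages $M_{[K]}$, draw $X^n$ from its conditional law in the IID experiment. Choose it arbitrarily where this law is undefined.

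**Decoding POVMs:** Rx $j$ applies the above measurement and outputs the $M_j$-label of the result.

**Error analysis:** Declare failure if a decoder errs or the cost per symbol exceeds $\tau+\delta$. In the IID experiment the failure probability vanishes. By the first fact, it still vanishes if the messages are uniform and independent of $(F^n,\Phi_{[K]})$. Fix the best value of $(F^n,\Phi_{[K]})$, and then the best input for each message tuple. The resulting deterministic code has vanishing error and average cost at most $\tau+\delta+o(1)$. Let $\delta\to0$. ∎

## III. Role of Rings in Communication over a $3$-CQBC

### A. A Class of Channels and Two Examples

**Definition 3.** Let $K\ge3$, let $G$ be a nontrivial finite Abelian group, and let $0<\varepsilon<1$. A *sum channel* has input $(x_1,\dots,x_K)\in\mathcal X_1\times G^{K-1}$ and no cost. For $j\ge2$, Rx $j$ receives $x_j$ with probability $\varepsilon$ and an erasure otherwise. Rx $1$ receives a state $\sigma_{x_1,s}$, where $s=x_2+\dots+x_K$. Put
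$$c=\varepsilon\log|G|,\qquad C_1=\max_{p(x_1,s)}I(X_1S;Y_1).$$
We require two conditions.

1. For every fixed $s$, the channel $x_1\mapsto\sigma_{x_1,s}$ has capacity $C_1$.
2. For some $\gamma\in[\varepsilon,1]$, the inequality $I(X_1S;Y_1|B)\ge\gamma H(S|B)$ holds in every state of the form $\sum p(x_1,s)|x_1,s\rangle\langle x_1,s|\otimes\sigma_{x_1,s}\otimes\omega^B_{x_1,s}$.

The second condition is a version of the more capable order [26] with side information. It implies $C_1\ge c$.

**Example 1.** Let $K=3$, $G=\mathbb Z_4$, $\mathcal X_1=\{0,1\}$ and $\varepsilon=1/128$. For $s\in\{0,1,2,3\}$, Rx $1$ receives the qubit
$$\tfrac1{\sqrt2}\big(|0\rangle+(-1)^{x_1}e^{\mathrm i\pi s/4}|1\rangle\big).$$
Here $C_1=1$ and $c=1/64$.

**Example 2.** Let $K=3$, $m\ge2$, $q=2^{3m}$, $G=\mathbb Z_4^{21m}$, $\mathcal X_1=\mathbb F_q$ and $\varepsilon=1/21$. Fix any bijection $s\mapsto(a_1,\dots,a_{14})$ from $G$ to $\mathbb F_q^{14}$. Identify $(x_1,s)$ with the polynomial $P(\theta)=x_1+\sum_{i=1}^{14}a_i\theta^i$. Rx $1$ receives $(\theta,P(\theta))$, where the channel draws $\theta$ uniformly from $\mathbb F_q$. Here $C_1=3m$ and $c=2m$.

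**Proposition 2.** Examples 1 and 2 are sum channels with $\gamma=1/112$ and $\gamma=1/15$ respectively, so $\gamma>\varepsilon$ in both. For any sum channel and any classical $M$ jointly distributed with $n$ inputs,

$$I(M;Y_1^n)\le nC_1-H_\gamma(S^n|M).\tag{4}$$

*Proof.* See Appendix A. ∎

The following comparison motivates Thm. 5. Suppose that Rxs $2$ and $3$ both operate at rate $c$. If their codebooks are cosets of one $\mathbb Z_4$-linear code, then $S^n$ ranges over a set of rate $c$. Rx $1$ can decode it and retain rate $C_1-c$.

Binary linear codes can align the high bits of the two inputs, but the carry is the product of the low bits. The natural binary scheme therefore has Rx $1$ decode both low-bit sequences and the sum of the high bits, at total rate $3c/2$. In Ex. 2 this uses up all of $C_1$.

### B. Structure of a General Coding Strategy

We describe a codebook by the checks that its words satisfy. A check on a variable wanted by several receivers plays the role of a superposition layer. A check on a pair $(U,U')$ applies the same matrix to both sequences, and so also fixes the syndrome of their sum.

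The general strategy starts from an IID sequence $Z^n$ and a list of checks. Their syndromes are fixed as part of the code, and Prop. 1 is applied to what remains random. The rates are therefore entropies conditioned on $F_n$, which we now compute.

## IV. Step I: The Entropy Left by Parity Checks

**Theorem 1.** Let $\sum_zp(z)|z\rangle\langle z|\otimes\rho_z^B$ be a classical-quantum state, let $A$ be a function of $Z$, and fix a finite list of checks on $Z$. For IID copies of this state,
$$\lim_{n\to\infty}\frac1nH(A^n|B^n,F_n)=h(A|B).$$

*Proof.* Put
$$e(B)=\max_N\Big[H(Z|Z_N,B)-\sum_l\lambda_l\log|N_l|\Big]\ge0.$$
From (3), $h(A|B)=e(B)-e(AB)$. Also
$$H(A^n|B^nF_n)=H(Z^n|B^nF_n)-H(Z^n|A^nB^nF_n).$$
It therefore suffices to prove $\frac1nH(Z^n|B^nF_n)\to e(B)$ for every $B$.

**Lower bound:** Given the matrices and $Z_N^n$, each entry of the $l$th syndrome lies in a known coset of $N_l$. Hence, for every $N$,
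$$H(Z^n|B^nF_n)\ge H(Z^n|Z_N^nB^nF_n)\ge nH(Z|Z_NB)-\sum_l\lceil n\lambda_l\rceil\log|N_l|.$$

**Collision probabilities:** For the upper bound, let $z,z'$ denote sequences of length $n$, with product probabilities $p(z)$ and product states $\rho_z$. Let $N(z,z')$ be the tuple whose $l$th member is generated by the differences $\varphi_l(z_t)-\varphi_l(z'_t)$, $t\in[n]$. Then
$$z_N=z'_N\iff N\supseteq N(z,z').$$
A uniform linear combination of generators is uniform on the submodule they generate. So $z$ and $z'$ have equal syndromes with probability $w(N(z,z'))$, where $w(N)=\prod_l|N_l|^{-\lceil n\lambda_l\rceil}$.

**Individual tests:** Fix $\delta>0$. For a state $\omega$ supported within a positive operator $\sigma$, the quantum Stein lemma [23] gives operators $0\le\Pi\le I$ with $\operatorname{tr}\Pi\omega^{\otimes n}\to1$ and $\operatorname{tr}\Pi\sigma^{\otimes n}\le2^{-n(D(\omega\|\sigma)-\delta)}$.

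Apply it with $\omega$ the single-letter state of $ZB$. Let $\sigma$ be obtained from $\omega$ by replacing the block of each letter with the sum of the blocks of all letters having the same value of $Z_N$. Then $D(\omega\|\sigma)=-H(Z|Z_NB)$. The diagonal blocks $\Pi_{N,z}$ of the test satisfy

$$\sum_zp(z)\operatorname{tr}(I-\Pi_{N,z})\rho_z\to0,\qquad\sum_{z,z':\,z_N=z'_N}p(z')\operatorname{tr}\Pi_{N,z}\rho_{z'}\le2^{n(H(Z|Z_NB)+\delta)}.\tag{5}$$

Define Hermitian operators $C_{N,z}$, by downward induction on $N$, through

$$\sum_{N'\supseteq N}C_{N',z}=I-\Pi_{N,z}.\tag{6}$$

Each is an integer combination of the operators $I-\Pi_{N',z}$, with coefficients independent of $n$ and $z$. Since $(I-\Pi)^2\le I-\Pi$, the triangle inequality and (5) give

$$\sum_zp(z)\operatorname{tr}C_{N,z}^2\rho_z\to0.\tag{7}$$

**Tilting:** Let $\nu$ be the number of tuples $N$, and fix $0<\eta\le\nu^{-1/2}$. Take an auxiliary space with orthonormal basis $|0\rangle$ and $|N,v\rangle$, where $v$ ranges over the values of $z_N$. Define
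$$|t_z\rangle=\frac{|0\rangle+\eta\sum_N|N,z_N\rangle}{\sqrt{1+\nu\eta^2}},\qquad\tilde\rho_z=\rho_z\otimes|t_z\rangle\langle t_z|,$$
$$V_z=I\otimes|0\rangle-\frac1\eta\sum_NC_{N,z}\otimes|N,z_N\rangle.$$
The trace distance between $\tilde\rho_z$ and $\rho_z\otimes|0\rangle\langle0|$ is at most $\eta\sqrt\nu$.

Let $P_z$ be the projector onto the range of $V_z$. Since $V_z^\dagger V_z\ge I$, we have $P_z\le V_zV_z^\dagger$. By (6), for any vector $\psi$,
$$V_z^\dagger(\psi\otimes t_{z'})=(1+\nu\eta^2)^{-1/2}\,\Pi_{N(z,z'),z}\,\psi.$$
Thus one projector applies the appropriate test to every competitor:

$$\operatorname{tr}P_z\tilde\rho_{z'}\le\operatorname{tr}\Pi_{N(z,z'),z}\,\rho_{z'}.\tag{8}$$

Moreover,
$$\|(I-P_z)(\psi\otimes|0\rangle)\|^2\le\|\psi\otimes|0\rangle-V_z\psi\|^2=\eta^{-2}\sum_N\|C_{N,z}\psi\|^2.$$
With (7), this gives

$$\beta_n:=\sum_zp(z)\operatorname{tr}(I-P_z)\tilde\rho_z\le\eta\sqrt\nu+o(1).\tag{9}$$

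**Entropy estimate:** Let $\tilde B$ be the tilted system, and form the block diagonal operators
$$\Omega=\bigoplus_zp(z)\tilde\rho_z,\qquad\Sigma=\bigoplus_z\sum_{z'}w(N(z,z'))\,p(z')\tilde\rho_{z'},\qquad P=\bigoplus_zP_z.$$
Write $z'\sim z$ when the syndromes agree. Averaging over the matrices and using operator concavity of the logarithm,
$$H(Z^n|\tilde BF_n)=\mathbb E\sum_z\operatorname{tr}p(z)\tilde\rho_z\Big[\log\sum_{z'\sim z}p(z')\tilde\rho_{z'}-\log p(z)\tilde\rho_z\Big]\le-D(\Omega\|\Sigma).$$
By (5) and (8), $\operatorname{tr}P\Sigma\le\nu2^{n(e(B)+\delta)}$. Also $\operatorname{tr}\Sigma\le|\mathcal Z|^n$. Data processing under the measurement $\{P,I-P\}$ gives
$$-D(\Omega\|\Sigma)\le1+\log\nu+n(e(B)+\delta)+n\beta_n\log|\mathcal Z|.$$

Finally, for states at trace distance at most $t\le1$, the conditional entropies of a $d$-dimensional system differ by at most $2t\log d+2$ [24]. Removing the tilt and using (9),
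$$\limsup_n\frac1nH(Z^n|B^nF_n)\le e(B)+\delta+3\eta\sqrt\nu\log|\mathcal Z|.$$
Let $\delta,\eta\to0$. ∎

## V. New Inner Bound to the Capacity Region of the $K$-CQBC

### A. Step II: The Inner Bound and Its Relation to $\alpha_{US}$

A *test channel* consists of a PMF $p_{ZX}$, functions $D_1,\dots,D_K$ of $Z$, and a finite list of checks on $Z$. Information quantities refer to the state $\sum p_{ZX}(z,x)|z,x\rangle\langle z,x|\otimes\rho_x$.

**Theorem 2.** Let $\alpha_M$ be the closed convex hull of the nonnegative vectors $(R_1,\dots,R_K,\tau)$ for which some test channel satisfies $\mathbb E\kappa(X)\le\tau$ and

$$R_{\mathcal J}\le h(D_{\mathcal J})-\sum_{j\in\mathcal J}h(D_j|Y_j)\qquad\text{for all nonempty }\mathcal J\subseteq[K].\tag{10}$$

Then $\alpha_M\subseteq\mathscr C$ for every $K$-CQBC.

**Discussion of the bounds:** The first term in (10) is the randomness that the checks leave in $D_{\mathcal J}$. Each subtracted term is the further binning that one receiver needs. With no checks, $h=H$ and (10) is Marton's binning bound. There are no separate constraints for decoding interference, since the minimization in (3) accounts for what each receiver can decode.

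*Proof.* Discard the receivers of rate zero and reduce the other rates by a small $\delta>0$. Take $n$ IID copies of $(Z,X)$ and form $F_n$. By Thm. 1, for large $n$ the reduced rates satisfy
$$nR_{\mathcal J}<H(D_{\mathcal J}^n|F_n)-\sum_{j\in\mathcal J}H(D_j^n|F_n,Y_j^n)$$
for every nonempty set $\mathcal J$ of remaining receivers. Apply Prop. 1 to $n$ uses of the channel, with variables $(F_n,(D_j^n)_j,X^n)$. The claim follows because $\mathscr C$ is closed and convex. ∎

Let $\alpha_F\subseteq\alpha_M$ be defined in the same way, using only test channels whose rings are all fields.

**Theorem 3.** For every $3$-CQBC, $\alpha_{US}\subseteq\alpha_F$.

*Proof.* **The bounds of [1]:** Let $\{i,j,k\}=[3]$. The region in [1, Thm. 4] is the convex closure of a union over auxiliaries $W$, $Q_{ij}=Q_{ji}$, $V_j$ and $U_{ij}\in\mathbb F_{\upsilon_j}$. With $U_j^\oplus=U_{ij}+U_{kj}$, Rx $j$ decodes
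$$\mathcal D_j=\{W,Q_{ij},Q_{jk},V_j,U_{ji},U_{jk},U_j^\oplus\}.$$
In terms of the rate parameters of that theorem, define message rates $t$ and check rates $\beta$ as follows, and extend both additively to sets.

| Variable | $t$ | $\beta$ |
|---|---|---|
| $W$ | $\zeta_1+\zeta_2+\zeta_3$ | $H(W)-t(W)$ |
| $Q_{ij}$ | $\nu_{ij}+\eta_{ij}$ | $H(Q_{ij}\mid W)-\psi_{ij}-t(Q_{ij})$ |
| $V_j$ | $L_j$ | $H(V_j\mid W)-K_j-L_j$ |
| $U_{ij}$ | $T_{ij}$ | $\log\upsilon_j-S_{ij}-T_{ij}$ |
| $U_j^\oplus$ | $0$ | $\min\{\beta(U_{ij}),\beta(U_{kj})\}$ |

The rate splitting, channel coding and covering bounds of [1] imply, respectively:

- **(B1)** $R_{\mathcal J}\le t(\mathcal D_{\mathcal J})$, where $\mathcal D_{\mathcal J}=\bigcup_{j\in\mathcal J}\mathcal D_j$.
- **(B2)** $H(\mathcal A|\mathcal D_j\setminus\mathcal A,Y_j)\le\beta(\mathcal A)$ whenever $\mathcal A\subseteq\mathcal D_j$ either omits $W$ or contains all of $W,Q_{ij},Q_{jk},V_j$.
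- **(B3)** Let $\mathcal A$ be a set of variables of types $Q_{ij},V_j,U_{ij}$. Let $\mathcal I\subseteq[3]$ satisfy $U_{ij},U_{kj}\notin\mathcal A$ for $j\in\mathcal I$, and let $\theta_j\in\mathbb F_{\upsilon_j}$. Then
$$H\big(\mathcal A,(U_{ij}+\theta_jU_{kj})_{j\in\mathcal I}\,\big|\,W\big)\ge\beta(\mathcal A)+t(\mathcal A)+\sum_{j\in\mathcal I}\beta(U_j^\oplus).$$

These follow by substitution, using subadditivity and monotonicity of entropy for the $Q$ terms. As printed in [1], the covering bound omits the $Q$ variables from the subtracted entropy, and the bounds involving $\zeta$ have no term $H(W)$. Restoring these terms can only enlarge $\alpha_{US}$, and (B1)–(B3) hold under either reading.

**Test channel:** Append independent uniform noise to $W$ until $\beta(W)\ge0$, and then append $W$ to each $Q_{ij}$ and $V_j$. This preserves (B1)–(B3). The other values of $\beta$ are nonnegative by (B2). Let $Z$ be the tuple of all auxiliaries, and let $D_j$ be the tuple $\mathcal D_j$. Call $\lambda\log|\mathsf A|$ the rate of a check over a field $\mathsf A$. Use the following checks.

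- On each of $W,Q_{ij},V_j$, embedded in a field, a scalar check of rate $\beta(\cdot)$.
- On each pair $(U_{ij},U_{kj})\in\mathbb F_{\upsilon_j}^2$, a check over $\mathbb F_{\upsilon_j}$ of rate $\beta(U_j^\oplus)$.
- On each $U_{ij}$, a scalar check of rate $\beta(U_{ij})-\beta(U_j^\oplus)$.

**Decoding terms:** For every member of $\mathcal D_j$, $F_n$ determines a scalar syndrome of rate $\beta(\cdot)$, and the seven matrices involved are independent. Thm. 1, applied to $D_j$ with only these checks, gives
$$h(D_j|Y_j)\le\max_{\mathcal A\subseteq\mathcal D_j}\big[H(\mathcal A|\mathcal D_j\setminus\mathcal A,Y_j)-\beta(\mathcal A)\big].$$
If (B2) does not cover $\mathcal A$, then $W\in\mathcal A$ and $\mathcal D_j\setminus\mathcal A$ determines $W$. Removing $W$ from $\mathcal A$ then cannot decrease the bracket. Hence $h(D_j|Y_j)=0$.

**Covering terms:** Fix $N$ and a nonempty $\mathcal J$. Let $\mathcal L_j$ be the span of the linear forms in $(U_{ij},U_{kj})$ that appear in $Z_N$ or in $\mathcal D_{\mathcal J}$. Let $\mathcal A$ consist of the $Q$ and $V$ variables appearing there, together with every $U_{ij}\in\mathcal L_j$. Put $j\in\mathcal I$ if $\mathcal L_j$ is a line other than the two coordinate lines.

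The three checks on $(U_{ij},U_{kj})$ contribute to $r(N)$ at most:

- $\beta(U_{ij})+\beta(U_{kj})$ if $\dim\mathcal L_j=2$;
- $\beta(U_{ij})$ if $\mathcal L_j$ is spanned by $U_{ij}$, and likewise for $U_{kj}$;
- $\beta(U_j^\oplus)$ if $j\in\mathcal I$;
- zero if $\mathcal L_j=0$.

Therefore (B3) gives
$$H(D_{\mathcal J},Z_N)\ge H(W)+\beta(\mathcal A)+t(\mathcal A)+\sum_{j\in\mathcal I}\beta(U_j^\oplus)\ge r(N)+t(\mathcal D_{\mathcal J}).$$
Since $\mu(\emptyset)\le0$, (B1) yields $h(D_{\mathcal J})\ge\mu(D_{\mathcal J})\ge R_{\mathcal J}$. Thus (10) holds, and the law of $X$ is unchanged. ∎

### B. Step III: Capacity of Sum Channels and Strictness of the Enlargement

**Theorem 4.** For every sum channel, $\alpha_M=\mathscr C$. This region consists of the nonnegative rates satisfying

$$R_1\le C_1,\qquad R_j\le c\quad(j\ge2),\qquad R_1+\dots+R_K\le C_1+(K-2)c.\tag{11}$$

*Proof.* **Converse:** The individual bounds are the single-user capacities. By Fano's inequality, the Holevo bound, (4) and (1),
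$$nR_1\le nC_1-H_\varepsilon(S^n|M_1)+o(n).$$
Each receiver's error probability depends only on its marginal channel, so we may use one erasure pattern $E$ for all $j\ge2$. Independence of the messages then gives
$$n\sum_{j\ge2}R_j\le H(X_{2,E},\dots,X_{K,E}|E,M_1)+o(n)\le(K-2)nc+H_\varepsilon(S^n|M_1)+o(n).$$
Adding the two inequalities proves the sum bound.

**Achievability:** Let $X_2,\dots,X_K$ be independent and uniform. Given their sum $s$, draw $X_1$ from a capacity-achieving law for $\sigma_{\cdot,s}$. Take $Z=X$, $D_1=(X_1,S)$ and $D_j=X_j$ for $j\ge2$. Use one check, with ring $\mathbb Z_{|G|}$, module $G^{K-1}$, map $(X_2,\dots,X_K)$ and $\lambda=1-\varepsilon$.

Then $F_n$ determines $\mathsf HX_j^n$ for $j\ge2$, and also $\mathsf HS^n$. Applying Thm. 1 to each of these uniform $G$-valued variables separately gives
$$h(X_j|Y_j)=0,\qquad h(X_j)\le c,\qquad h(S)\le c.$$
By Thm. 1, $h$ inherits the chain rule and subadditivity of entropy. Hence
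$$h(D_1|Y_1)\le h(S)+H(X_1|S,Y_1)\le c+H(X_1|S)-C_1.$$
Subtracting the total syndrome rate from $H(Z)$ gives $h(Z)\ge H(X_1|S)+(K-1)c$.

If $1\notin\mathcal J$, it follows that $h(D_{\mathcal J})\ge|\mathcal J|c$. If $1\in\mathcal J$, then $D_{\mathcal J}$ and $\max\{K-1-|\mathcal J|,0\}$ further inputs determine $Z$, so
$$h(D_{\mathcal J})\ge H(X_1|S)+\min\{|\mathcal J|,K-1\}\,c.$$
The right side of (10) is therefore at least $|\mathcal J|c$ in the first case, and at least $C_1+\min\{|\mathcal J|-1,K-2\}c$ in the second. So (11) implies (10). ∎

**Remark 1.** For $K=3$, each pair of receivers has a rectangular capacity region, achieved by independent codebooks. For Rxs $1$ and $2$, set $X_3=-X_2$. The loss in the next theorem arises only when all three receivers are served.

**Theorem 5.** Let $K=3$.

**(a)** Consider a sum channel with $\gamma>\varepsilon$. If $G$ has squarefree exponent, then $\alpha_F=\mathscr C$. Otherwise the point $(C_1-c,c,c)\in\alpha_M$ lies outside $\alpha_F^{(\ell)}$, and hence outside $\alpha_{US}^{(\ell)}$, for every $\ell\ge1$. This applies in particular to $(\frac{63}{64},\frac1{64},\frac1{64})$ in Ex. 1.

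**(b)** There is an absolute constant $b$ such that, in Ex. 2, every point of $\alpha_F$, and hence of $\alpha_{US}$, satisfies
$$R_1\le8+b\,(4m-R_2-R_3).$$
In contrast, $(m,2m,2m)\in\alpha_M$.

The proof uses two propositions. The first extracts an additive relation from an arbitrary test channel over fields.

**Proposition 3.** Regard $\ell$ uses of a three-user sum channel as one channel, so that $X_2,X_3,S\in G^\ell$. Suppose $(R_1,R_2,R_3)$ satisfies (10) for a test channel over fields, and put $g=2\ell c-R_2-R_3$. Then $g\ge0$, and there are functions $D,T,A_2,A_3$ of $Z$ with the following properties. The variables $A_2,A_3$ lie in a finite Abelian group of squarefree exponent, and $A_2+A_3$ is a function of $D$. With $\Xi_j=(A_j,X_j)$ and either choice of $\{j,k\}=\{2,3\}$,

$$I(\Xi_2;\Xi_3|T)\lesssim0,\tag{12}$$

$$R_1\lesssim I(D;Y_1)-I(D;\Xi_2\Xi_3|T)+H(A_j|T)+H_\varepsilon(X_j|A_jT)+H_\varepsilon(X_k|T)-2\ell c.\tag{13}$$

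Here $x\lesssim y$ means $x\le y+bg$, with $b$ depending only on $\varepsilon$ and $\ell$.

*Proof.* See Appendix B. ∎

The second shows that such a group cannot represent elements of order $p^2$ without an increase in entropy.

**Proposition 4.** Let $\Gamma$ and $G'$ be finite Abelian groups, where $\Gamma$ has squarefree exponent. Let $p$ be a prime and let $p^e$, $e\ge1$, be the exponent of the $p$-primary component of $G'$. Put $f(x)=p\,x^{(p)}$, where $x^{(p)}$ is the $p$-primary component of $x\in G'$. For arbitrary $\Xi_j=(A_j,X_j)\in\Gamma\times G'$, $j=2,3$, put $\Xi_1=\Xi_2+\Xi_3$ and
$$\Delta=2H(\Xi_1)-H(\Xi_2)-H(\Xi_3)+3I(\Xi_2;\Xi_3).$$
Then

$$\sum_{j=2,3}H(f(X_j))\le\sum_{j=2,3}H(X_j|A_j)+(4p+4p^e-3)\Delta.\tag{14}$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 5(a).* If $G$ has squarefree exponent, its primary components are vector spaces over prime fields. Replace the check in Thm. 4 by one check on each primary component of $G^2$, with the same $\lambda$. Every subgroup is the direct sum of its primary components, so (3) is unchanged and $\alpha_F=\mathscr C$.

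Otherwise choose $p$ such that $G$ has an element of order $p^2$. Take a point as in Prop. 3, and put $g'=\ell(C_1+c)-R_1-R_2-R_3$. By Thms. 2 and 4, $g'\ge0$. In this proof, $\lesssim$ allows an error $b(g+g')$, where $b$ depends only on the channel and $\ell$. Since $R_1=\ell(C_1-c)+g-g'$, inequalities (4) and (13) give

$$H_\gamma(S|D)+I(D;\Xi_2\Xi_3|T)+\ell c\lesssim H(A_j|T)+H_\varepsilon(X_j|A_jT)+H_\varepsilon(X_k|T).\tag{15}$$

**The variable $D$ nearly determines $S$:** Let $O_2=(E,X_{2,E})$ and $O=(O_2,X_{3,E})$. Then
$$I(D;\Xi_2\Xi_3|T)=I(D;O|T)+I(D;\Xi_2\Xi_3|T,O).$$
By (12) and the bound $H(X_{2,E},X_{3,E}|E,D,T)\le\ell c+H_\varepsilon(S|D)$,
$$I(D;O|T)\gtrsim H_\varepsilon(X_2|T)+H_\varepsilon(X_3|T)-\ell c-H_\varepsilon(S|D).$$
Since $D$ determines $A_2+A_3$, (12) also gives
$$I(D;\Xi_2\Xi_3|T,O)\ge H(A_2+A_3|T,O)\ge H(A_2|T,O_2,\Xi_3)\gtrsim H(A_2|T,O_2).$$
The chain rule gives $H_\varepsilon(X_2|T)+H(A_2|T,O_2)=H(A_2|T)+H_\varepsilon(X_2|A_2T)$. Substituting these relations into (15) with $j=2$ leaves $H_\gamma(S|D)\lesssim H_\varepsilon(S|D)$. By (1), $H(S|D)\lesssim0$.

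**The additive relation is nearly exact:** We now have $I(D;\Xi_2\Xi_3|T)\gtrsim H(\Xi_1|T)$, so (15) becomes
$$\big[H(\Xi_1|T)-H(\Xi_j|T)\big]+\big[H(X_j|A_jT)-H_\varepsilon(X_j|A_jT)\big]+\big[\ell c-H_\varepsilon(X_k|T)\big]\lesssim0.$$
The first bracket is at least $-I(\Xi_2;\Xi_3|T)$, and the other two are nonnegative. By (12), each bracket is therefore $\lesssim0$. Using (1) and (2), for $j=2,3$,
$$H(\Xi_1|T)\lesssim H(\Xi_j|T),\qquad H(X_j|A_jT)\lesssim0,\qquad H(X_j|T)\gtrsim\ell\log|G|.$$

Apply (14) with $G'=G^\ell$ for each value of $T$, and average. This gives $H(f(X_2)|T)\lesssim0$. On the other hand,
$$H(f(X_2)|T)\ge H(X_2|T)-\log|\ker f|\gtrsim\log|f(G^\ell)|\ge1.$$
Thus $1\le b(g+g')$, with $b$ independent of the test channel. This inequality is affine in the rates, so it holds on the closed convex hull. It fails at $\ell(C_1-c,c,c)$, where $g=g'=0$. ∎

*Proof of Theorem 5(b).* Apply Prop. 3 with $\ell=1$ and $\varepsilon=1/21$. Now $H_\varepsilon=\varepsilon H$, and the constant in $\lesssim$ is absolute. Averaging the two forms of (13) and using (12) gives

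$$R_1\lesssim I(D;Y_1)-\Psi(T),\tag{16}$$

where
$$\Psi(T)=I(D;\Xi_2\Xi_3|T)+\tfrac32I(\Xi_2;\Xi_3|T)+4m-\tfrac12\sum_{j=2,3}\big[H(A_j|T)+\varepsilon H(X_j|A_jT)+\varepsilon H(X_j|T)\big].$$

**A lower bound on $\Psi$:** For any joint law in which $D$ determines $A_2+A_3$, the unconditioned expression satisfies

$$\Psi\ge\max\{0,\;3m-H(S|D)\}.\tag{17}$$

The first bound follows from $I(D;\Xi_2\Xi_3)\ge H(A_2+A_3)\ge H(A_j)-I(\Xi_2;\Xi_3)$ and $\varepsilon H(X_j)\le2m$.

For the second, put $\xi=H(X_2|A_2)+H(X_3|A_3)$. Since $I(D;\Xi_2\Xi_3)\ge H(\Xi_1)-H(S|D)$,
$$\Psi\ge\tfrac12\Delta+\tfrac{1-\varepsilon}2\xi+4m-H(S|D)-\tfrac\varepsilon2\big(H(X_2)+H(X_3)\big).$$
The map $f(x)=2x$ has a kernel of size $2^{21m}$. Hence (14), with $p=2$ and $p^e=4$, gives $H(X_2)+H(X_3)\le42m+\xi+21\Delta$. On substitution the terms in $\Delta$ cancel and the coefficient of $\xi$ remains positive. This proves (17).

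**An upper bound on $I(D;Y_1)$:** Let $\varpi$ be the conditional probability, given $D$, of the transmitted polynomial $P$. Let $J$ be the indicator of $\varpi>1/q$, and let $u=\Pr\{J=1\}$. Distinct polynomials agree at no more than $14$ points. Jensen's inequality over $\theta$ therefore gives
$$H(P(\theta)|\theta,D)\ge\mathbb E[-\log(\varpi+14/q)]\ge\mathbb E\min\{-\log\varpi,\,3m\}-\log15.$$
Cross entropy is at least entropy, so $\mathbb E[-\log\varpi\,|\,J=1]\ge H(P|D,J=1)$. Consequently

$$I(D;Y_1)\le u\big(3m-H(P|D,J=1)\big)+\log15.\tag{18}$$

**Combining the bounds:** Conditioning on the bit $J$ changes each entropy and mutual information in $\Psi$ by at most $1$. Apply (17) for each value of $(T,J)$, using the first bound when $J=0$ and the second when $J=1$. Since $P$ determines $S$,
$$\Psi(T)\ge\Psi(T,J)-\tfrac72-2\varepsilon\ge u\big(3m-H(P|D,J=1)\big)-\tfrac72-2\varepsilon.$$
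With (16) and (18), this gives $R_1\lesssim\log15+\frac72+\frac2{21}<8$. The resulting inequality is affine in the rates and extends to the closed convex hull. The point $(m,2m,2m)$ lies in $\alpha_M$ by Thm. 4. ∎

## Appendix A: Proof of Proposition 2

In both examples, the outputs for a fixed $s$ distinguish $x_1$ perfectly. No input law gives more than $1$ bit in Ex. 1, or more than $\log q$ bits in Ex. 2. This proves the first condition of Def. 3.

*Example 1.* We use unambiguous discrimination of symmetric states [25]. Put $k=s+4x_1$. Seven copies of the output form the vector
$$\sum_{w=0}^7\Big(\tbinom7w/128\Big)^{1/2}e^{2\pi\mathrm ikw/8}|w\rangle,$$
where $|w\rangle$ is the normalized symmetric state of weight $w$. The contraction $\sum_w\binom7w^{-1/2}|w\rangle\langle w|$ maps these eight vectors to orthogonal vectors of squared norm $1/16$. So a measurement on seven copies returns $s$ with probability $1/16$, and an erasure otherwise.

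The copies and $B$ are independent given the input. Data processing and strong subadditivity give
$$\tfrac1{16}H(S|B)\le I(X_1S;Y_1^{(1)}\cdots Y_1^{(7)}|B)\le7\,I(X_1S;Y_1|B).$$

*Example 2.* The values of $P$ at any $15$ distinct points determine $S$. Subadditivity, averaged over all such sets of points, gives
$$H(S|B)\le15\,H(P(\theta)|\theta,B)=15\,I(X_1S;Y_1|B).$$

*Proof of (4).* Let $\tilde Y_t$ reveal $S_t$ with probability $\gamma$ and be an erasure otherwise. Put $B_t=(M,Y_{1,1},\dots,Y_{1,t-1},\tilde Y_{t+1},\dots,\tilde Y_n)$. Replacing one output at a time,
$$I(X^n;Y_1^n|M)-I(X^n;\tilde Y^n|M)=\sum_{t=1}^n\big[I(X_{1,t}S_t;Y_{1,t}|B_t)-\gamma H(S_t|B_t)\big]\ge0.$$
Now use $I(X^n;\tilde Y^n|M)=H_\gamma(S^n|M)$ and $I(M;Y_1^n)+I(X^n;Y_1^n|M)=I(X^n;Y_1^n)\le nC_1$. ∎

## Appendix B: Proof of Proposition 3

**Dual notation:** All the modules are vector spaces. Replace each tuple $N$ by its tuple of annihilators $\Lambda=(\Lambda_l)$, with $\Lambda_l\subseteq\mathsf M_l^*$. Inside information quantities, $\Lambda$ stands for the values of its linear forms on the $\varphi_l(Z)$. These values are equivalent to $Z_N$. Sums and intersections are taken componentwise.

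The function $r(\Lambda)=\sum_l\lambda_l\log|\Lambda_l|$ satisfies $r(\Lambda+\Lambda')+r(\Lambda\cap\Lambda')=r(\Lambda)+r(\Lambda')$. Define
$$a(\Lambda)=H(\Lambda)-r(\Lambda)-\mu(\emptyset)\ge0,\qquad\chi_j=\mu(\emptyset)-\mu(\emptyset|Y_j)\ge0.$$
Directly from these definitions,

$$a(\Lambda+\Lambda')+a(\Lambda\cap\Lambda')=a(\Lambda)+a(\Lambda')-I(\Lambda;\Lambda'|\Lambda\cap\Lambda'),\tag{19}$$

$$a(\Lambda)\ge I(\Lambda;Y_j)-\chi_j.\tag{20}$$

Let $\Lambda_j$ attain the minimum in $\mu(D_j|Y_j)$. From now on, write $D_j$ for the enlarged variable $(D_j,\Lambda_j)$. Using $\sum_{j\in\mathcal J}\Lambda_j$ as a candidate in $\mu(D_{\mathcal J})$, we obtain from (10)

$$R_{\mathcal J}\le H(D_{\mathcal J})-r\Big(\sum_{j\in\mathcal J}\Lambda_j\Big)-\mu(\emptyset)-\sum_{j\in\mathcal J}\big[H(D_j|Y_j)-r(\Lambda_j)-\mu(\emptyset|Y_j)\big].\tag{21}$$

**Choice of variables:** For $\{i,j,k\}=[3]$, put
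$$T_0=\Lambda_2\cap\Lambda_3,\qquad T_j=(\Lambda_j\cap\Lambda_i)+(\Lambda_j\cap\Lambda_k),\qquad T=T_0+T_1=T_2+T_3.$$
Note that $T_2\cap T_3=T_0$.

For each check, choose a basis $(v_{1,t})_t$ of a complement of $T_1$ in $\Lambda_1\cap(\Lambda_2+\Lambda_3)$. Write $v_{1,t}=v_{2,t}+v_{3,t}$ with $v_{j,t}\in\Lambda_j$. Let $A_j$ list the values of the forms $v_{j,t}$ over all checks, and let $D=D_1$. Then $A_2$ and $A_3$ lie in a product of finite fields, whose additive group has squarefree exponent. Their sum is a function of $D$.

The forms $v_{2,t}$ are independent modulo $T_2$. To see this, suppose $\sum_t\theta_tv_{2,t}=v+v'$ with $v\in\Lambda_1\cap\Lambda_2$ and $v'\in\Lambda_2\cap\Lambda_3$. Then $\sum_t\theta_tv_{1,t}-v\in\Lambda_1\cap\Lambda_3$. Hence $\sum_t\theta_tv_{1,t}\in T_1$, and all $\theta_t$ vanish. The same argument applies to the $v_{3,t}$. Let $T_j'$ be the span of $T_j$ and the $v_{j,t}$. Then

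$$w:=r\big(\Lambda_1\cap(\Lambda_2+\Lambda_3)\big)-r(T_1)=r(T_j')-r(T_j),\qquad j=2,3.\tag{22}$$

**The bound for Rxs 2 and 3:** Both $D_2$ and $D_3$ determine $T_0$. So (21) for $\mathcal J=\{2,3\}$ reads
$$R_2+R_3\le\Upsilon:=\sum_{j=2,3}\big[I(D_j;Y_j)-\chi_j\big]-a(T_0)-I(D_2;D_3|T_0).$$
Since $I(D_j;Y_j)\le\ell c$, we have $\Upsilon\le2\ell c$. Each of the nonnegative quantities

$$\ell c-I(D_j;Y_j),\qquad\chi_j\quad(j=2,3),\qquad a(T_0),\qquad I(D_2;D_3|T_0)\tag{23}$$

is at most $g$. In particular $g\ge0$. By (1),
$$\varepsilon^\ell H(X_j|D_j)\le H_\varepsilon(X_j|D_j)\le\ell c-I(D_j;Y_j)\le g.$$
Thus $H(X_j|D_j)\lesssim0$ and $I(D_2X_2;D_3X_3|T_0)\lesssim0$. Since $D_j$ determines $T_j$ and $A_j$, the chain rule gives (12) and

$$I(\Xi_j;T|T_j)\lesssim0,\qquad j=2,3.\tag{24}$$

**The bound for all three Rxs:** Both $D_1$ and $(D_2,D_3)$ determine $T_1$. By (22), inequality (21) for $\mathcal J=[3]$ reads
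$$R_1+R_2+R_3\le\Upsilon+I(D;Y_1)-\chi_1-I(D;D_2D_3|T_1)+w-a(T_1).$$
The pair $(D_2,D_3)$ determines $T,A_2,A_3$, and $H(X_2X_3|D_2D_3)\lesssim0$. Hence $I(D;D_2D_3|T_1)\gtrsim I(D;\Xi_2\Xi_3|T)$, and

$$R_1\lesssim I(D;Y_1)-I(D;\Xi_2\Xi_3|T)+w-a(T_1).\tag{25}$$

Two applications of (19), together with (23), give
$$a(T_1)\ge a(T)-a(T_0)=a(T_2)+a(T_3)-2a(T_0)-I(T_2;T_3|T_0)\gtrsim a(T_2)+a(T_3).$$
By (22), $w=H(A_j|T_j)+a(T_j)-a(T_j')$. So, for $\{j,k\}=\{2,3\}$, (20) and (23) yield
$$w-a(T_1)\lesssim H(A_j|T_j)-I(T_jA_j;Y_j)-I(T_k;Y_k).$$
Finally, $H_\varepsilon(X_j)\ge I(D_j;Y_j)\ge\ell c-g$ for $j=2,3$. With (24), this gives
$$H(A_j|T_j)\lesssim H(A_j|T),\qquad I(T_jA_j;Y_j)\gtrsim\ell c-H_\varepsilon(X_j|A_jT),\qquad I(T_k;Y_k)\gtrsim\ell c-H_\varepsilon(X_k|T).$$
Substitution into (25) proves (13). ∎

## Appendix C: Proof of Proposition 4

We use two standard inequalities for variables in a finite Abelian group; see [19, App. A] and [20, App. A.2]. If $U_3$ is independent of the pair $(U_1,U_2)$, Ruzsa's triangle inequality states that

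$$H(U_1-U_2)+H(U_3)\le H(U_1-U_3)+H(U_3-U_2).\tag{26}$$

If all three are independent, the Kaimanovich–Vershik inequality states that

$$H(U_1+U_2+U_3)+H(U_1)\le H(U_1+U_2)+H(U_1+U_3).\tag{27}$$

**One variable:** Let $\Xi=(A,X)\in\Gamma\times G'$, and let $\Xi',\Xi''$ be copies independent of each other and of everything else. Put $d(U)=H(\Xi'-U)-H(\Xi)$ and $d_0=d(\Xi)$. For possibly dependent $U,U'$, inequalities (26) and (27) give
$$H(\Xi'-U'-U)\le H(\Xi'-U'-\Xi'')+d(U)\le H(\Xi)+d(U')+d_0+d(U).$$
By induction, $d(k\Xi)\le(2k-1)d_0$ for all $k\ge1$.

Decompose $\Xi=(A^{(p)},X^{(p)},\Theta)$, where $\Theta$ collects the components of order prime to $p$. Multiplication by $p$ annihilates $A^{(p)}$ and is injective on the group containing $\Theta$. Therefore
$$H(\Xi'-p^e\Xi)\ge H(A^{(p)},X^{(p)})+H(\Theta),\qquad H(\Xi'-p\Xi)\ge H(A^{(p)})+H(f(X),\Theta).$$
Subtract $H(\Xi)$ from both, and use $H(\Theta|f(X))\ge H(\Theta|A^{(p)},X^{(p)})$ in the second. We obtain
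$$I(A^{(p)}X^{(p)};\Theta)\le(2p^e-1)d_0,\qquad H(f(X))-H(X^{(p)}|A^{(p)})\le(2p-1)d_0.$$
Also $H(X^{(p)}|A^{(p)})\le H(X|A)+I(A^{(p)}X^{(p)};\Theta)$. Thus

$$H(f(X))\le H(X|A)+(2p+2p^e-2)d_0.\tag{28}$$

**Two dependent variables:** We follow the entropic Balog–Szemerédi–Gowers argument [18], [19]. Any two of $\Xi_1,\Xi_2,\Xi_3$ determine the third, so
$$\Delta=I(\Xi_1;\Xi_2)+I(\Xi_1;\Xi_3)+I(\Xi_2;\Xi_3).$$
Let $(\Xi_2',\Xi_3')$ be a copy of $(\Xi_2,\Xi_3)$ that is conditionally independent of it given the sum $\Xi_1$. The variable $\Xi_2'-\Xi_2=\Xi_3-\Xi_3'$ is a function of $(\Xi_2,\Xi_2')$ and also of $(\Xi_3,\Xi_3')$. Submodularity gives
$$H(\Xi_2'-\Xi_2)\le2H(\Xi_2)+2H(\Xi_3)-\big[2H(\Xi_2,\Xi_3)-H(\Xi_1)\big]=2I(\Xi_2;\Xi_3)+H(\Xi_1).$$
Since $H(\Xi_2|\Xi_1)=H(\Xi_2,\Xi_3)-H(\Xi_1)$, it follows that
$$H(\Xi_2'-\Xi_2|\Xi_1)-H(\Xi_2|\Xi_1)\le\Delta.$$
The left side is the average of $d_0$ over the conditional laws of $\Xi_2$ given $\Xi_1$. Applying (28) to these laws,
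$$H(f(X_2))\le I(\Xi_1;\Xi_2)+H(f(X_2)|\Xi_1)\le I(\Xi_1;\Xi_2)+H(X_2|A_2)+(2p+2p^e-2)\Delta.$$
Add the same inequality for $X_3$, and use $I(\Xi_1;\Xi_2)+I(\Xi_1;\Xi_3)\le\Delta$. This gives (14). ∎
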